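\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[top=3cm, bottom=3cm, left=2cm, right=2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Om}{\Omega^{\G}_p}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nor}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Memory lower bounds for the latent group lasso penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least squares regularized by the $\ell_1/\ell_p$ latent group lasso penalty, $1<p\le\infty$, for algorithms that read the list of $B$ groups $T$ times, always in the same order, with limited memory and unlimited computation. We prove that every such algorithm with at most $cB/T^4$ bits of memory has worst-case objective error at least of order $\sigma\min\{R^2/T^2,\,W^2/T^3\}$, even if the design is orthogonal and the order is random. Here $\sigma$ is the smoothness constant, $R$ bounds the Euclidean norm of a solution, and $W$ bounds the sum of the Euclidean norms of its latent components. A randomized active set method attains this bound up to a constant when the memory is a fixed positive power of $B$, and $T$ and the dimension $d$ are at most small powers of $B$. For the proximity operator with $p=2$ and a fixed small relative error, we also locate two memory thresholds. Two sweeps suffice with memory nearly linear in $d+B$, whereas one sweep, in the worst order, needs memory proportional to the number of replicated variables.
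\end{abstract}

{\bf keywords:} Structured sparsity, proximal methods, active sets, lower bounds\\

{\bf AMS Classification:} 90C25, 90C60, 68Q17\\

\section{Introduction}

In many estimation problems the relevant variables are expected to form a union of a few groups, taken from a long list of overlapping candidates. The latent group lasso \cite{JOV,OJV} is the standard convex penalty for this purpose. It becomes an ordinary group lasso once each variable is replicated in all the groups that contain it. With $d$ variables and groups $G_1,\dots,G_B$, this produces $\tilde d=\sum_r|G_r|$ unknowns, which may be too many to store.

Villa, Rosasco, Mosci and Verri \cite{VRMV} showed how to avoid replication. They run FISTA \cite{BT} on the original variables, and reduce the proximity operator to a projection onto an intersection of cylinders, one for each group. Only the \emph{active} groups matter, namely those whose constraint is violated by the point to be projected. The projection is computed either by cyclic projections, which keep $O(d)$ numbers, or, for $p=2$, by a dual method, which keeps a multiplier for each active group. The outer loop has the rate $O(1/m^2)$ after $m$ steps, but the number of times that the inner loop goes through the groups is not bounded. In their experiments the dual method is usually the faster one.

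This leads to the question that we address: how far can a better inner solver, or a better active set rule, improve a method that keeps no record for each group? We count \emph{sweeps} through the list of groups, and we allow any computation whatsoever on what is kept in memory.

The known rates for this penalty do not answer the question. Conditional gradient methods \cite{Jaggi,KPA} give an error $O(1/T)$ after $T$ sweeps. FISTA on the replicates gives $O(1/T^2)$, with a smoothness constant that grows with the overlap. Recent rates for anchored projection methods depend on an error bound for the intersection \cite{BGBS}. The closest work with limited memory is that of Assadi, Karpov and Zhang \cite{AKZ}. They adapt Clarkson's algorithm \cite{Clarkson} to solve LP-type problems exactly, in a number of sweeps proportional to the dimension. They also show that $T$ sweeps through the $B$ constraints of a planar linear program need $\Omega(B^{1/(2T)}/T^3)$ bits. That bound concerns exact solutions, and it is void when $T$ exceeds $\log B$. Assadi \cite{Assadi} used the same reweighting to approximate matchings, with an error of order $1/T$ up to a logarithm. Finally, there are lower bounds polynomial in the accuracy for maxima of losses \cite{CJJS}, matrix games \cite{KS} and packing programs \cite{DK}. The exponent $2/3$ in \cite{CJJS,KS} is the analogue of the power $T^{-3/2}$ below. These bounds restrict the access to the data to an oracle, so they do not apply to an algorithm that reads the groups themselves.

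Our main result is a lower bound for all algorithms with at most $cB/T^4$ bits of memory: their error after $T$ sweeps is at least of order
\begin{equation}\label{eq:rate}
\sigma\min\Big\{\frac{R^2}{T^2},\ \frac{W^2}{T^3}\Big\}
\end{equation}
on some problem, where $\sigma,R,W$ are defined in Section \ref{sec:model}. The design is orthogonal, so exact FISTA would stop after one step, and the whole difficulty lies in a single proximity operator. In the hard problems all groups are active, but only $O(T)$ are selected. We then show that \eqref{eq:rate} is attained, for every design and every overlap, by an active set method without momentum. The two bounds match up to constants when $B$ is large compared with $d$ and $T$, and the memory is between $B^\gamma$ and $B^{1-\gamma}$ for a fixed $\gamma>0$ (Corollary \ref{cor:tight}). For the projection with $p=2$ and relative error $\delta\le1/200$, we obtain three regimes, which correspond to the three methods compared in \cite{VRMV}.
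\begin{itemize}
\item One sweep needs $\Omega(\tilde d)$ bits in the worst case.
\item Two sweeps suffice with $d+B\delta^{-10}$ bits, up to logarithmic factors.
\item With at most $cB\delta^4$ bits, $\Omega(1/\delta)$ sweeps are needed in the worst case.
\end{itemize}

In Section \ref{sec:model} we define the problem and the class of algorithms. Section \ref{sec:lower} proves the lower bound, by encoding a path of pointers in the projection. Section \ref{sec:upper} presents the active set algorithm and its convergence analysis, and Section \ref{sec:two} treats one and two sweeps for $p=2$. The Appendix proves the communication bound used in Section \ref{sec:lower}.\\

\noindent{\bf Notation}. We write $\nor{\cdot}$ for the Euclidean norm, and $\nor{x}_{G,q}$ for the $\ell_q$ norm of the entries of $x$ indexed by $G$. Throughout, $p\in(1,\infty]$ and $1/p+1/q=1$. Powers, absolute values and inequalities of vectors are taken entrywise, and $\one$ is the vector of ones. The letters $c,C$ denote positive constants that depend at most on $p$.

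\section{Group-wise selection with overlap and limited memory}\label{sec:model}

Let $\G$ be a list of at most $B$ groups $G_r$ that cover $\{1,\dots,d\}$. A \emph{latent vector} is a family $v=(v_r)$ with $v_r\in\R^d$ supported in $G_r$. Given $\Psi\in\R^{n\times d}$, $y\in\R^n$ and $\tau>0$, the problem of \cite{VRMV} is
\begin{equation}\label{GSO}\tag{GSO-$p$}
\min_{x\in\R^d}\E(x),\qquad \E(x)=\frac1n\nor{\Psi x-y}^2+2\tau\Om(x),\qquad
\Om(x)=\min_{\sum_r v_r=x}\ \sum_r\nor{v_r}_p .
\end{equation}
It has the same optimal value as the replicates formulation
\begin{equation}\label{eq:repl}
\min_v\tilde\E(v),\qquad \tilde\E(v)=\frac1n\Big\|\Psi\sum_r v_r-y\Big\|^2+2\tau\sum_r\nor{v_r}_p .
\end{equation}
We set $\sigma=\nor{\Psi^T\Psi}/n$. The problem has \emph{size} $(R,W)$ if some solution $v^*$ of \eqref{eq:repl} satisfies
\[
\Big\|\sum_r v_r^*\Big\|\le R,\qquad \sum_r\nor{v_r^*}\le W .
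\]
A group is \emph{selected} if its component is nonzero in some solution of \eqref{eq:repl}.

When $n=d$, $\Psi=\sqrt d\,I$ and $y=\sqrt d\,z$, the solution $x^*$ is the proximity operator of $\tau\Om$ at $z$. Lemma 1 of \cite{VRMV} states that $x^*=z-u^*$, where $u^*$ is the Euclidean projection of $z$ onto
\[
\tau K_p^\G=\{u\in\R^d:\ \nor{u}_{G_r,q}\le\tau\text{ for all }r\}.
\]
We call this case the \emph{projection problem}. It has $\sigma=1$ and $\E(x)-\E(x^*)\ge\nor{x-x^*}^2$. A group $G$ is \emph{active} if $\nor{z}_{G,q}>\tau$. The \emph{relative error} of an approximation $\hat u$ of $u^*$, or of $\hat x=z-\hat u$, is $\nor{\hat u-u^*}/\nor z$.

\begin{definition}
A \emph{$(T,S)$-algorithm} reads the list $\G$ from beginning to end $T$ times, always in the same order, and keeps a state of $S$ bits from one group to the next. The new state is an arbitrary function of the old state and the current group, and the output is an arbitrary function of the final state. These functions may also depend on $\Psi,y,\tau,p,B$, on the position in the run, and on a random seed. The algorithm \emph{achieves} an error on a class of problems if, on each of them, it has at most that error with probability at least $3/4$.
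\end{definition}

\begin{example}
One cycle of the cyclic projections algorithm of \cite{VRMV} is one sweep, and its state consists of $O(d)$ numbers, since the activity test can be repeated whenever a group is read. Hence, in finite precision, the whole nested scheme is a $(T,S)$-algorithm, where $T$ is the total number of inner cycles and $S$ is $O(d)$ times the word length. This remains true for any choice of tolerances and with warm starts.
\end{example}

\begin{example}
An active set method such as \cite{RF} solves \eqref{eq:repl} on a working set of groups, and then scans the list to update this set. Each scan is a sweep, and each group in the working set costs at most $d$ bits. The rule for adding and removing groups can be arbitrary.
\end{example}

\section{A lower bound for the proximity operator}\label{sec:lower}

As in the classical oracle lower bounds \cite{Nesterov}, we build a chain along which information travels slowly. Here the chain must consist of unweighted groups with a common threshold, and the algorithm sees all of them. We therefore hide the chain among many similar groups, so that a link can be recognized only after the previous one has been found.

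\subsection{Pointer chasing}\label{sec:pc}

Fix an integer $k\ge2$ and an even integer $N\ge2$. Consider nodes arranged in layers $0,\dots,2k$. Layer $0$ has a single node $a_0$. Each of the layers $1,\dots,k$ has $N$ nodes, labelled $1,\dots,N$. Each of the layers $k+1,\dots,2k$ has two nodes, labelled $0$ and $1$.

Every node $a$ outside the last layer has a successor $a^+$ in the next layer. If $a$ is in a layer below $k$, the label of $a^+$ is a \emph{pointer} $X_a\in\{1,\dots,N\}$. Otherwise it is the label of $a$ modulo $2$. The pointers $X=(X_a)$ determine the \emph{path} $a_0,\dots,a_{2k}$, with $a_{i+1}=a_i^+$. Its last $k$ nodes have a common label $\chi(X)\in\{0,1\}$.

\begin{lemma}\label{lem:pc}
Let $T,S\ge1$ be integers, $k=200T$ and $N=40Tk^2(S+1)$. Divide the pointers between two players in a fixed way, so that neither owns more than $2N/3$ pointers of any layer. Suppose that they follow a deterministic protocol with $2T$ alternating messages of $S$ bits, and that their answer is a function of the messages. For uniformly random $X$, the answer equals $\chi(X)$ with probability at most $0.6$.
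\end{lemma}

This is a variant of the theorem of Nisan and Wigderson \cite{NW}, in which both players own pointers in every layer. We prove it in the Appendix by the method of \cite{GPW,MYZ}.

\subsection{Encoding a path in the projection}\label{sec:encode}

Let $2\le h\le k$ be an integer, and set
\begin{equation}\label{eq:par}
l=\Big\lceil\frac{2k}{h}\Big\rceil,\qquad \xi=\frac1{16\,l},\qquad s=\frac{\xi}{48k},\qquad
\eta=\frac{1}{\lceil 2^{q+6}k/s\rceil}.
\end{equation}
Since $l\le3k/h$, we have $s\ge ch/k^2$. Let $b$ be the smallest multiple of $2/\eta$ such that $b\ge4^{q+1}\eta^{-2}\ln(1800k^2N^2)$.

The variables are partitioned into blocks $U_0,\dots,U_h$. Each block has $b$ \emph{coded} variables, arranged in $b/2$ pairs, and $\eta b$ \emph{free} variables. Thus
\[
d=(h+1)(1+\eta)b\le 2hb\le Ck^6\log(kN).
\]
Layer $0$ is assigned to block $\beta(0)=0$, and layer $i\ge1$ to the block $\beta(i)\in\{1,\dots,h\}$ congruent to $i$ modulo $h$. Consecutive layers lie in different blocks, and each block receives at most $l$ layers.

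Each node $a$ gets a vector $e_a\in\R^d$, supported on the coded variables of its block. On every pair, $e_a$ equals $(1,-1)$ or $(-1,1)$. These \emph{signs} are uniformly random and independent over all nodes and pairs. The groups are the $h+1$ blocks and the \emph{links}
\[
G_a=\{j:(e_a)_j=1\}\cup\{j:(e_{a^+})_j=-1\},
\]
one for each node $a$ outside the last layer. There are at most $3kN$ groups and at most $3kN$ nodes. Finally, set
\[
z=2\cdot\one+\xi e_{a_0},\qquad \tau^q=(1+\eta)b .
\]
Then $\nor z\le3\sqrt{hb}$. Every group has at least $b$ elements and $z\ge\frac{31}{16}\one$, so every group is active.

\begin{lemma}\label{lem:encode}
For every $X$, with probability at least $0.99$ over the signs, the projection problem above has the following properties.
\begin{itemize}
\item[(a)] At most $3k+1$ groups are selected, and the problem has size $(3\sqrt{hb},\,3^qh\sqrt b)$.
\item[(b)] A rule that depends only on the signs recovers $\chi(X)$ from any $\hat x$ with $\nor{\hat x-x^*}\le ch\sqrt b\,k^{-3/2}$.
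\end{itemize}
\end{lemma}

The idea is that the block constraints are almost tight. If the projection is large on $\{e_a=1\}$, the link $G_a$ forces it to be small on $\{e_{a^+}=-1\}$, and it must then be large on $\{e_{a^+}=1\}$. The imbalance placed at $a_0$ therefore travels along the path. The free variables leave just enough room for all the other links to be slack.

\begin{proof}
Write $(f|g)=\scal fg/b$. Let $u$ be the projection of $z$ onto the set defined by the blocks and the links of the path only, and let $w=u^q$. Clipping to $[0,z]$ preserves feasibility, so $0\le u\le z$. Define
\[
\theta_a=(e_a|w),\qquad D_\beta=\frac1b\sum_{j\in U_\beta}(1-w_j)\ge0,
\]
and let $\mu_\beta$ be the mean of $w$ on the coded variables of $U_\beta$. For a node $a$ in layer $i$, the constraint of $G_a$ reads
\begin{equation}\label{eq:link}
\mu_{\beta(i)}+\mu_{\beta(i+1)}+\theta_a-\theta_{a^+}\le2+2\eta .
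\end{equation}

\emph{The random event.} The vector $w$ depends only on the signs of the path nodes, and $0\le w\le2^q$ outside $U_0$. By Hoeffding's inequality, each of the bounds
\begin{equation}\label{eq:event}
|(e_a|e_{a'})|\le\eta\quad(a\ne a'),\qquad |\theta_a|\le\eta/2\quad(a\text{ not on the path})
\end{equation}
fails with probability at most $2\exp(-b\eta^2/4^{q+1})$. There are at most $(3kN)^2$ of them. By the choice of $b$, they all hold with probability at least $0.99$, and we assume this from now on.

\emph{The imbalance at the root.} The point $u$ minimizes
\[
\Phi(u)=\tfrac12(z-u|z-u)-\tfrac12(z-\one|z-\one)=(z-\one|\one-u)+\tfrac12(\one-u|\one-u)
\]
under the constraints that we kept. Concavity gives $\one-u\ge(\one-w)/q$. Since $z-\one=\one+\xi e_{a_0}\ge0$, it follows that
\begin{equation}\label{eq:philow}
q\,\Phi(u)\ge\sum_\beta D_\beta-\xi\theta_{a_0}.
\end{equation}
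We compare $u$ with $u'=(\one+\zeta)^{1/q}$, where $\zeta=s\sum_{i=0}^{2k}e_{a_i}$. We have $|\zeta|\le sl\le1/2$, and $\zeta$ sums to zero on each block. By \eqref{eq:event}, $|(e_{a_i}|\zeta)-s|\le2ks\eta\le\eta$. Thus $u'$ satisfies the block constraints and, by \eqref{eq:link}, the constraints of the path. Moreover,
\[
(\zeta|\zeta)\le(2k+1)(1+2k\eta)s^2\le4ks^2,\qquad (z-\one|\zeta)=\xi s,
\]
where the equality holds because $a_0$ is the only node of block $0$. For $|t|\le1/2$, Taylor's formula gives
\[
|1-(1+t)^{1/q}|\le2|t|/q,\qquad 1-(1+t)^{1/q}\le(-t+2t^2)/q .
\]
Using $0\le z-\one\le2$, we obtain $q\,\Phi(u')\le-\xi s+6(\zeta|\zeta)\le-\xi s+24ks^2=-\xi s/2$. Together with $\Phi(u)\le\Phi(u')$ and \eqref{eq:philow}, this yields
\begin{equation}\label{eq:root}
\theta_{a_0}\ge s/2,\qquad \sum_\beta D_\beta\le\xi\theta_{a_0}.
\end{equation}

\emph{Propagation.} Free variables have $w_j\le2^q$, so $\mu_\beta\ge1+\eta-D_\beta-2^q\eta$. Along the path, \eqref{eq:link} then gives
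\[
\theta_{a_{i+1}}\ge\theta_{a_i}-D_{\beta(i)}-D_{\beta(i+1)}-2^{q+1}\eta .
\]
Each $D_\beta$ occurs at most $2l$ times in these inequalities. Summing them and using \eqref{eq:par} and \eqref{eq:root}, we find for all $i$
\begin{equation}\label{eq:signal}
\theta_{a_i}\ge(1-2l\xi)\theta_{a_0}-2^{q+2}k\eta\ge\frac{7s}{16}-\frac s{16}=\frac{3s}8 .
\end{equation}

\emph{The other links are slack.} Let $\beta\ge1$, and take a free variable $j$ and a coded variable $j'$ in $U_\beta$. We claim that $w_j\ge w_{j'}$. Otherwise, replace both entries by their mean. This preserves feasibility, since $j$ belongs to no link. It also decreases the distance to $z$, since $t\mapsto(2-t^{1/q})^2$ is strictly convex on $[0,2^q]$. This proves the claim.

Hence $\mu_\beta$ is at most the mean of $w$ on $U_\beta$, which is at most $1$. If $a$ is not on the path, it lies in a layer $i\ge1$, and \eqref{eq:event} and \eqref{eq:signal} give $\theta_a\le\eta/2$ and $\theta_{a^+}\ge-\eta/2$. So \eqref{eq:link} holds strictly. Therefore $u=u^*$ is the projection for the full list of groups.

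\emph{Proof of (a).} The optimality conditions for a solution $v$ of \eqref{eq:repl} give $\scal{u}{v_r}=\tau\nor{v_r}_p$. If $v_r\ne0$, then $\nor u_{G_r,q}=\tau$ and equality holds in H\"older's inequality. So only the $h+1$ blocks and the $2k$ links of the path can be selected.

If $q>1$, such a $v_r$ equals $\lambda_ru^{q-1}$ on $G_r$, for some $\lambda_r>0$. If $q=1$, put $\lambda_r=\nor{v_r}_\infty$. In both cases $\scal u{v_r}=\lambda_r(1+\eta)b$ and $\nor{v_r}\le3^{q-1}\lambda_r\sqrt{(1+\eta)b}$. Since $x^*+u=z$,
\[
\sum_r\nor{v_r}\le\frac{3^{q-1}}{\sqrt b}\scal u{x^*}\le\frac{3^{q-1}}{\sqrt b}\cdot\frac{\nor z^2}4\le3^qh\sqrt b .
\]
Also $\nor{x^*}\le\nor z\le3\sqrt{hb}$.

\emph{Proof of (b).} Let $f$ be the sum of the vectors $e_a$ over the nodes labelled $1$ in the last $k$ layers, minus the same sum over the nodes labelled $0$. By \eqref{eq:event}, $(f|f)\le4k$. By \eqref{eq:event} and \eqref{eq:signal}, $(f|w)>ks/4$ if $\chi(X)=1$, and $(f|w)<-ks/4$ if $\chi(X)=0$.

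Clip the entries of $z-\hat x$ to $[0,2]$, raise them to the power $q$, and call the result $\hat w$. Since $f$ vanishes on $U_0$,
\[
|(f|\hat w-w)|\le2\sqrt k\cdot q2^{q-1}\nor{\hat x-x^*}/\sqrt b .
\]
The sign of $(f|\hat w)$ thus determines $\chi(X)$ whenever $\nor{\hat x-x^*}\le s\sqrt{kb}/(q2^{q+2})$. It remains to recall that $s\ge ch/k^2$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $p\in(1,\infty]$, let $T,S\ge1$ be integers, and let $B\ge CT^4S$. For every $(T,S)$-algorithm the following hold.
\begin{itemize}
\item[(i)] For all $\sigma,R,W>0$ there is a problem \eqref{GSO} of size $(R,W)$, with $\Psi^T\Psi/n=\sigma I$, on which the output $\hat x$ satisfies, with probability at least $1/3$,
\[
\E(\hat x)-\min\E\ge c\,\sigma\min\Big\{\frac{R^2}{T^2},\frac{W^2}{T^3}\Big\}.
\]
\item[(ii)] If $p=2$, then for every $M\in[5,\infty]$ there is a projection problem with $\nor z\le M\tau$ on which, with probability at least $1/3$, the relative error is at least $c\min\{1/T,\,M/T^{3/2}\}$.
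\end{itemize}
The probability is over the random seed and a uniformly random order of the list, drawn once. In both cases there are at most $B$ groups, at most $CT$ of them are selected, and $d\le CT^6\log B$.
\end{theorem}

\begin{proof}
Take $k$ and $N$ as in Lemma \ref{lem:pc}, so that $3kN\le B$. Fix $2\le h\le k$ and $\sigma,t>0$. Use the groups of Subsection \ref{sec:encode}, with $\Psi=\sqrt{\sigma d}\,I$, $y=\sqrt{\sigma d}\,tz$ and regularization parameter $\sigma t\tau$. The solution is $tx^*$, and the objective error is at least $\sigma\nor{\hat x-tx^*}^2$.

Let $\eps_0=ch\sqrt b\,k^{-3/2}$ be the tolerance of Lemma \ref{lem:encode}. Call a choice of pointers and signs \emph{good} if the conclusions of that lemma hold. We claim that for some good choice $\nor{\hat x-tx^*}>t\eps_0$ with probability at least $1/3$.

Suppose not, and draw the pointers and signs at random. Applying the rule of Lemma \ref{lem:encode} to $\hat x/t$ then gives $\chi(X)$ with probability at least $0.99\cdot2/3=0.66$. We turn this procedure into a protocol, using a random partition as in \cite{CCM}. Give each group an independent uniform time in $[0,1]$, and order the groups by time. The first player owns the groups with time below $1/2$, and the second player owns the others. The pointer $X_a$ goes to the owner of $G_a$. By Hoeffding's inequality, the balance condition of Lemma \ref{lem:pc} fails with probability at most $2k\exp(-N/18)\le0.01$.

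Now fix the signs, the times and the seed, all of which are independent of $X$. The data $\Psi,y,\tau$ do not depend on $X$, and each player can construct the groups that he owns. The players therefore simulate the algorithm by passing its state to each other twice per sweep, and the last message determines the answer. By Lemma \ref{lem:pc}, the overall probability of success is at most $0.6+0.01$. This contradiction proves the claim.

For (i), choose $h=k$ and $t=\min\{R/(3\sqrt{kb}),\,W/(3^qk\sqrt b)\}$. A good problem then has size $(R,W)$, and $t\eps_0\ge c\min\{R/k,\,W/k^{3/2}\}$. For (ii), choose $\sigma=t=1$ and $h=\lfloor\min\{k,M^2/9\}\rfloor$. Then $\nor z\le3\sqrt{hb}\le M\tau$ and $\eps_0/\nor z\ge c\sqrt h\,k^{-3/2}$. Since $k=200T$, both statements follow.
\end{proof}

On these problems, the gradient step of Algorithm 1 in \cite{VRMV} returns the same point $tz$ at every iteration, and all groups are active for it. Thus the number of active groups need not approach the number of selected groups, contrary to the remark that precedes Lemma 2 in \cite{VRMV}. Theorem \ref{thm:lower} says more: no rule with this memory can find the $O(T)$ selected groups in $T$ sweeps, because they would determine the solution.

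\section{An optimal active set algorithm}\label{sec:upper}

We now show that both terms in \eqref{eq:rate} are attained. The design $\Psi$ is arbitrary in this section, and $\nu=\min\{n,d\}$.

\subsection{Restricted problems and sampling}

For a set $A$ of group indices, let $\E_A$ be the minimum of $\tilde\E$ over the latent vectors that vanish outside $A$. Let $v^A$ be a minimizer, and put
\[
x^A=\sum_rv_r^A,\qquad g^A=\Psi^T(y-\Psi x^A)/n .
\]
By strict convexity of the loss, $\Psi x^A$ and $g^A$ do not depend on the minimizer. We say that $r$ \emph{violates} $A$ if $\nor{g^A}_{G_r,q}>\tau$. The optimality conditions state that no $r\in A$ violates $A$, and that $\scal{g^A}{v_r^A}=\tau\nor{v_r^A}_p$. Expanding the square, we get for every latent vector $v$ with sum $x$
\begin{equation}\label{eq:identity}
\tilde\E(v)-\E_A=\frac1n\nor{\Psi(x-x^A)}^2+2\sum_r\big(\tau\nor{v_r}_p-\scal{g^A}{v_r}\big).
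\end{equation}

Algorithm \ref{alg} is Clarkson's reweighting scheme \cite{Clarkson}, with the large multiplier and the recomputed weights of \cite{AKZ}. It never discards a sampled group, and our analysis depends on this.

\begin{algorithm}[ht]
\caption{Sampled active set for GSO-$p$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Given:} integers $T,L\ge1$
\STATE \textbf{Let:} $\omega=\lceil(30B)^{1/(L+1)}\rceil$, $m=\omega\nu T$, $A_0=\emptyset$
\FOR{$t=1,\dots,T$}
\STATE give group $r$ the weight $\omega^j$, where $j$ is the number of times $i\in\{1,\dots,t-1\}$ at which $r$ violates $A_i$
\STATE in one sweep, draw $m$ groups independently, with probabilities proportional to the weights
\STATE add them to $A_{t-1}$ to obtain $A_t$
\ENDFOR
\RETURN $x^{A_T}$
\end{algorithmic}
\end{algorithm}

The weight of a group can be computed from the stored samples when the group is read. Each draw is made by reservoir sampling: the current group replaces the stored one with probability equal to its weight divided by the total weight read so far. Thus Algorithm \ref{alg} is a $(T,S)$-algorithm with
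\begin{equation}\label{eq:memory}
S=O\big(\nu dT^2B^{1/(L+1)}+T\log B\big).
\end{equation}

\begin{lemma}\label{lem:sample}
With probability at least $0.9$, every group violates $A_t$ for at most $L$ values of $t\in\{1,\dots,T\}$.
\end{lemma}

The proof is the usual one for this scheme, based on the sampling lemma of \cite{GW}.

\begin{proof}
Every restricted problem has a solution with at most $\nu$ nonzero components. Indeed, rescaling the nonzero components of a solution by nonnegative factors, so as to minimize the penalty with $\Psi x^A$ fixed, is a linear program whose equality constraints have rank at most $\nu$. It suffices to take a basic optimal solution.

Condition on the first $t-1$ steps, and make $m+1$ draws at step $t$. Take such a sparse solution for $A_{t-1}$ together with all the draws. For all but at most $\nu$ draws, this solution remains feasible, and hence optimal, when the draw is deleted. Such a draw does not violate the set formed by $A_{t-1}$ and the other draws. By exchangeability, the last draw violates $A_t$ with probability at most $\nu/(m+1)$. This probability is the expected fraction of the weight carried by the violators of $A_t$.

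The expected total weight therefore grows by a factor of at most $1+\omega\nu/(m+1)\le1+1/T$ per step. After $T$ updates it is at most $eB$. A group with $L+1$ violations would have weight at least $30B$, and by Markov's inequality this has probability at most $e/30<0.1$.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:upper}
Let $p\in(1,\infty]$. For every problem \eqref{GSO} of size $(R,W)$ and every order of the groups, Algorithm \ref{alg} satisfies, with probability at least $0.9$,
\[
\E(x^{A_T})-\min\E\le\sigma\min\Big\{2^{13}L^3\frac{R^2}{T^2},\ 2^{17}L^4\frac{W^2}{T^3}\Big\}.
\]
\end{theorem}

Lemma \ref{lem:sample} says that violations are rare. The acceleration comes from the fact that they are also small: each violation is close in time to a step at which the constraint holds, and the gradients move slowly. The first bound also uses that the latent components can be chosen without cancellation, which removes any dependence on the overlap.

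\begin{proof}
Assume the event of Lemma \ref{lem:sample}. Let $v^*$ be a solution as in the definition of size, with sum $x^*$. Since $\nor{x^*}\le W$, we may assume $R\le W$. We may also assume
\begin{equation}\label{eq:coherent}
\sum_r|v_r^*|=|x^*| .
\end{equation}
Indeed, for each $j$ we can set to zero the entries $(v^*_r)_j$ whose sign differs from that of $x_j^*$, and scale down the others so that their sum is $x_j^*$. No norm increases.

Write $g_t=g^{A_t}$, $\Delta_t=\E_{A_t}-\min\E$ and $\varphi_r(t)=\max\{0,\scal{g_t}{v_r^*}-\tau\nor{v_r^*}_p\}$. It suffices to bound $\Delta_T$. We apply \eqref{eq:identity} three times: with $A=A_{t+1}$ and $v=v^{A_t}$, with $A=A_t$ and $v=v^*$, and with $A$ the full list and $v=0$. This gives
\begin{equation}\label{eq:three}
\nor{g_{t+1}-g_t}^2\le\sigma(\Delta_t-\Delta_{t+1}),\qquad
\Delta_t\le2\sum_r\varphi_r(t),\qquad \Delta_0\le\sigma R^2 .
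\end{equation}
The sequence $\Delta_t$ is nonincreasing. If $\varphi_r(t)>0$ then $r$ violates $A_t$, so each $\varphi_r$ is nonzero at no more than $L$ times $t\ge1$.

Put $\rho(k)=\min\{R/k,\,W/k^{3/2}\}$. We claim that for integers $a\ge0$ and $k\ge1$ with $a'=a+2k(L+1)\le T$,
\begin{equation}\label{eq:window}
\Delta_{a'}\le2\sqrt{L\sigma\Delta_a}\ \rho(k).
\end{equation}
Split the times $a+1,\dots,a'$ into $2k$ intervals of $L+1$ consecutive times. For each $r$, every interval contains a time $t'$ with $\varphi_r(t')=0$. For all $t$ in the same interval,
\begin{equation}\label{eq:near}
\varphi_r(t)\le|\scal{g_t-g_{t'}}{v_r^*}|,\qquad |t-t'|\le L .
\end{equation}

Define $H\in\R^d$ by $H_j=\big(\sum_{t=a+1}^{a'-1}(g_{t+1}-g_t)_j^2\big)^{1/2}$. By \eqref{eq:three}, $\nor H^2\le\sigma\Delta_a$. The Cauchy--Schwarz inequality, applied to each entry in \eqref{eq:near}, gives $\varphi_r(t)\le\sqrt L\,\scal H{|v_r^*|}$. We sum over the at most $L$ times at which $\varphi_r$ is nonzero, and then over $r$. By \eqref{eq:coherent} and \eqref{eq:three},
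\[
2k(L+1)\Delta_{a'}\le\sum_{t=a+1}^{a'}\Delta_t\le2L^{3/2}\scal H{|x^*|}\le2L^{3/2}R\sqrt{\sigma\Delta_a}.
\]
This proves the part of \eqref{eq:window} that involves $R$.

For the other part, choose $k$ of the $2k$ intervals such that, inside each of them, the squared increments $\nor{g_{t+1}-g_t}^2$ add up to at most $\sigma\Delta_a/k$. This is possible since $\nor H^2\le\sigma\Delta_a$. On these intervals, \eqref{eq:near} gives $\varphi_r(t)\le\nor{v_r^*}\sqrt{L\sigma\Delta_a/k}$. Summing over their times only, we obtain
\[
k(L+1)\Delta_{a'}\le2LW\sqrt{L\sigma\Delta_a/k},
\]
which completes the proof of \eqref{eq:window}.

Let $t_i=(2^{i+2}-4)(L+1)$. We show by induction that $\Delta_{t_i}\le32L\sigma\rho(2^i)^2$ whenever $t_i\le T$. For $i=0$ this follows from \eqref{eq:three}, since $\rho(1)=R$. For $i\ge1$, apply \eqref{eq:window} with $a=t_{i-1}$ and $k=2^i$, and use $\rho(2^{i-1})\le2^{3/2}\rho(2^i)$. The largest $i$ with $t_i\le T$ satisfies $2^i>T/(16L)$. Hence $\Delta_T\le32L\sigma\rho(T/(16L))^2$, which is the stated bound.
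\end{proof}

With $L$ of order $\log B$, the memory \eqref{eq:memory} depends only logarithmically on $B$, and the error exceeds \eqref{eq:rate} by at most a factor $O(\log^4B)$. With constant $L$, the two bounds match.

\begin{corollary}\label{cor:tight}
Fix $p\in(1,\infty]$ and $\gamma\in(0,1/2]$. Let $B$ be sufficiently large, $B^\gamma\le S\le B^{1-\gamma}$ and $T\le B^{\gamma/70}$. Consider the problems with at most $B$ groups and $d\le B^{\gamma/10}$. Up to factors that depend only on $p$ and $\gamma$:
\begin{itemize}
\item on the problems of size $(R,W)$ and smoothness constant $\sigma$, the best objective error achieved by a $(T,S)$-algorithm is $\sigma\min\{R^2/T^2,\,W^2/T^3\}$;
\item for $p=2$, on the projection problems with $\nor z\le M\tau$, where $M\in[5,\infty]$, the best relative error is $\min\{1/T,\,M/T^{3/2}\}$.
\end{itemize}
\end{corollary}

\begin{proof}
For large $B$ we have $CT^4S\le B$ and $CT^6\log B\le B^{\gamma/10}$, so Theorem \ref{thm:lower} gives the lower bounds. With $L=\lceil2/\gamma\rceil$, the memory \eqref{eq:memory} is $O(B^{0.9\gamma})$, so Theorem \ref{thm:upper} gives the upper bounds. For the second one, note that $\nor{x^*}\le\nor z$ and $\sum_r\nor{v_r^*}=\scal{u^*}{x^*}/\tau\le M\nor z/4$.
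\end{proof}

\section{Memory thresholds for $p=2$}\label{sec:two}

An algorithm with $O(\tilde d\log d)$ bits can store all the groups and solve the problem in one sweep. When the groups are large, $\tilde d$ is far above the range of Theorem \ref{thm:lower}. We now examine the projection problem between these two scales.

\subsection{The dual formulation}

For $\lambda\ge0$, with one entry per group, let $\Lambda_j=\sum_{r:\,j\in G_r}\lambda_r$ and $\phi(t)=t/(1+t)$. As in Theorem 1 of \cite{VRMV}, the Lagrangian $\nor{u-z}^2+\sum_r\lambda_r(\nor u_{G_r,2}^2-\tau^2)$ has the minimizer and minimum value
\[
u(\lambda)_j=\frac{z_j}{1+\Lambda_j},\qquad D(\lambda)=\sum_jz_j^2\phi(\Lambda_j)-\tau^2\nor\lambda_1 .
\]
By strong duality, $D^*=\max D=\nor{u^*-z}^2$. At $u^*$ the Lagrangian is at most $D^*$, and it is strongly convex in $u$. Hence
\begin{equation}\label{eq:gap}
\nor{u(\lambda)-u^*}^2\le D^*-D(\lambda).
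\end{equation}

\begin{theorem}\label{thm:two}
Let $p=2$ and $\delta\in(0,1)$. There is a $(2,S)$-algorithm with $S=O\big((d+B\delta^{-10})\log^2(2dB/\delta)\big)$ that achieves relative error $\delta$ on all projection problems with $d$ variables and at most $B$ groups, in any order.
\end{theorem}

The function $D$ is a smooth analogue of a coverage function. This lets us use two ideas from streaming algorithms for covering problems \cite{DIMV,MV,BEM}: take the very large sets at once, and sample the remaining elements.

\begin{proof}
Put $M=\nor z/\tau$ and $\eps=1/\lceil5/\delta^2\rceil$. If $M\le1$, output $z$. If $M^2\ge B/\delta^2$, output $0$, which suffices because $\nor{u^*}^2\le B\tau^2$. Otherwise, use the seed to draw
\[
m=\Big\lceil\frac{M^2\eps^{-1}\ln(B+1)+4}{2\eps^2}\Big\rceil
\]
independent indices $j_1,\dots,j_m$, with probabilities $z_j^2/\nor z^2$.

During the first sweep we maintain a set $J$ of variables, initially empty. If the current group $G$ has $\sum_{j\in G\setminus J}z_j^2>\tau^2/\eps^2$, we mark it as \emph{heavy} and add its variables to $J$. Otherwise we record the sampled indices in $G\setminus J$. There are at most $\eps^2M^2$ heavy groups, and $J$ does not depend on the sample. The expected number of records per group is at most $m/(\eps^2M^2)=O(\eps^{-5}\log(B+1))$. We give up if the total exceeds $5B$ times this bound, which has probability at most $1/5$.

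For the final set $J$, define
\[
D_J(\lambda)=\sum_{j\in J}z_j^2+\sum_{j\notin J}z_j^2\phi(\Lambda_j)-\tau^2\nor\lambda_1\ \ge\ D(\lambda).
\]
Let $\hat D$ be obtained by replacing the second sum with $\frac{\nor z^2}{m}\sum_{i:\,j_i\notin J}\phi(\Lambda_{j_i})$. The records determine $\hat D$, since they list all the groups that contain a sampled index outside $J$.

Let $\Gamma$ be the set of $\lambda\ge0$ with $\nor\lambda_1\le M^2$ whose entries are integer multiples of $\eps$. Then $|\Gamma|\le(B+1)^{M^2/\eps}$. By Hoeffding's inequality, $|\hat D-D_J|\le\eps\nor z^2$ on all of $\Gamma$, except with probability $2e^{-4}<1/20$.

We next show that $\max_\Gamma D\ge D^*-\eps\nor z^2$. Take a maximizer $\lambda$ of $D$, and let $\lambda_r'/\eps$ be independent Poisson variables with means $\lambda_r/\eps$. Then $\Lambda_j'$ has mean $\Lambda_j$ and variance $\eps\Lambda_j$. For $t,t'\ge0$,
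\[
\phi(t')\ge\phi(t)+\frac{t'-t}{(1+t)^2}-\frac{(t'-t)^2}{(1+t)^2},
\]
so the expectation of $D(\lambda')$ is at least $D^*-\eps\nor z^2$. Some realization attains this bound. If it is not in $\Gamma$, then $D(\lambda')<0=D(0)$, and we can use $0\in\Gamma$ instead.

Let $\hat\lambda$ maximize $\hat D$ on $\Gamma$, so that $D_J(\hat\lambda)\ge D^*-3\eps\nor z^2$. Obtain $\bar\lambda$ from $\hat\lambda$ by adding $1/\eps$ to the multiplier of each heavy group. This increases $\tau^2\nor\lambda_1$ by at most $\eps\nor z^2$, and makes $\phi(\bar\Lambda_j)\ge1-\eps$ on $J$. Hence $D(\bar\lambda)\ge D^*-5\eps\nor z^2$.

The second sweep accumulates the sums $\bar\Lambda_j$, and we output $u(\bar\lambda)$. By \eqref{eq:gap}, its relative error is at most $\delta$. Every stored number is an index, a count, or an integer multiple of $\eps$ bounded by a polynomial in $B/\delta$, which gives the bound on $S$.
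\end{proof}

\subsection{The replicates formulation}

The second sweep cannot be removed without paying for all the replicates, up to a logarithmic factor.

\begin{theorem}\label{thm:one}
Let $p=2$, let $b$ be even, and let $9\le B\le e^{b/80}$. Suppose that a $(1,S)$-algorithm achieves relative error $1/200$ on all projection problems with $d=7b/2$ variables and $B$ groups of total size $\tilde d=Bb$, in every order. Then $S\ge\tilde d/10$.
\end{theorem}

The last group will decide which of the earlier groups is selected, and the projection will display the selected group. We then conclude as for the index problem in one-way communication \cite{KNR}.

\begin{proof}
Let $N=B-3$. Split the variables into sets $U,V,Z$ of sizes $b,b,3b/2$, and arrange $U$ and $V$ in pairs. Fix sets $Q_1,\dots,Q_N\subset U$, each with one element from every pair, such that $|Q_r\cap Q_a|\le b/3$ for $r\ne a$. They exist because, for a random choice, each of these conditions fails with probability at most $e^{-b/36}$. Let $Y_1,\dots,Y_N\subset V$ be independent and uniformly random, each with one element from every pair.

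Take $z=\one$ and $\tau^2=6b/7$. The list consists of two fixed halves of $V$, then the groups $G_r=Q_r\cup Y_r$, and finally $G_0=(U\setminus Q_a)\cup Z$ for some index $a$. Its total size is $Bb$.

The groups $G_a$ and $G_0$ are disjoint. The projection $u$ for these two groups alone thus has $u_j^2=6/7$ on $G_a$, $u_j^2=3/7$ on $G_0$, and $u_j=1$ on $V\setminus Y_a$. It satisfies the constraints of the two halves of $V$. For $r\ne a$,
\[
\nor u_{G_r,2}^2\le\frac b3\cdot\frac67+\frac b6\cdot\frac37+\frac b2=\tau^2 .
\]
So $u=u^*$.

Guess $Y_a$ by taking the smaller entry of the output in each pair of $V$. Each wrong pair contributes at least $(1-\sqrt{6/7})^2/2>1/400$ to the squared error. Since $\nor z^2=7b/2$, an output with relative error $1/200$ gets at most a fraction $0.07$ of the $b/2$ pairs wrong.

Let $\Sigma$ be the state just before $G_0$ is read. It does not depend on $a$, and for each $a$ the guess is a function of $\Sigma$ and the seed. The binary entropy of $0.07$ is below $0.4$. By Fano's inequality, the entropy of $Y_a$ given $\Sigma$ and the seed is at most $1+(\frac34\cdot0.4+\frac14)\frac b2$ bits. Hence, given the seed, $\Sigma$ carries at least $b/5-1$ bits of information about each $Y_a$. These sets are independent, so $S\ge N(b/5-1)\ge Bb/10$, where we used $N\ge6$ and $b\ge20$.
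\end{proof}

For example, take $B=b$ large and $\delta=1/200$. One sweep then needs $\Omega(d^2)$ bits, while two sweeps need only $O(d\log^2d)$.

\section{Discussion}

We have determined how fast the latent group lasso can be solved, in terms of sweeps, when there are too many groups to keep a record of each. In the range of Corollary \ref{cor:tight}, no inner solver, tolerance schedule or active set rule improves on \eqref{eq:rate}, and increasing the memory from $B^\gamma$ to $B^{1-\gamma}$ changes only the constant. For the projection with $p=2$ and fixed relative error, the number of sweeps drops to two at the memory scale of the dual method, and to one only at the scale of the replicates.

The results have three main limitations. First, Theorem \ref{thm:lower} applies to methods that store $O(d)$ numbers only when $B$ is much larger than $d$, and it does not cover a new order at every sweep. Second, the upper bounds count sweeps and memory, and not arithmetic: Algorithm \ref{alg} solves its restricted problems exactly, and Theorem \ref{thm:two} maximizes over a large finite set. Third, we have not optimized the powers of $L$ in Theorem \ref{thm:upper}, nor closed the gap between $B\delta^4$ and $B\delta^{-10}$ around the threshold of the dual method.

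\appendix
\section{Proof of the pointer chasing bound}

We prove Lemma \ref{lem:pc} with the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}, which Mao, Yang and Zhang \cite{MYZ} applied to pointer chasing. We identify a pointer with its node, and we put $\kappa=e^{1/(10k)}$, so that $\kappa^k\le1.11$.

\paragraph{The partition.} After each message we maintain a partition of the inputs into \emph{cells}, on each of which the messages sent so far are constant. A cell is a product of two sets, one for each player, and comes with a set $F$ of \emph{fixed} nodes whose pointers are constant on it. Each factor is \emph{dense}: any assignment of values to $i$ of its unfixed pointers is taken by at most a fraction $(\kappa/N)^i$ of its elements. The same then holds for the cell. The \emph{deficiency} of a cell $\mathcal C$ with $f$ unfixed pointers is $f\ln N-\ln|\mathcal C|\ge0$. Initially there is one cell, with $F=\emptyset$ and deficiency zero.

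When a player speaks, we first split his factor according to the message. This raises the expected deficiency by at most $S\ln2$. Each part $Y$ is then split further. Start with $Y_1=Y$. While $Y_j$ is not empty, choose an inclusion-maximal set $I_j$ of his unfixed nodes, possibly empty, for which some assignment is taken by at least a fraction $(\kappa/N)^{|I_j|}$ of $Y_j$. Let $Z_j$ consist of the elements of $Y_j$ with this assignment, and put $Y_{j+1}=Y_j\setminus Z_j$.

The set $Z_j$ becomes the factor of a new cell, with $I_j$ added to $F$. It is dense by the maximality of $I_j$. Passing from $Y$ to $Z_j$ changes the deficiency by at most $\ln(|Y|/|Y_j|)-|I_j|\ln\kappa$, and
\[
\sum_j\frac{|Z_j|}{|Y|}\ln\frac{|Y|}{|Y_j|}\le\int_0^1\ln\frac1t\,dt=1 .
\]
Since the deficiency is nonnegative, at every stage the cell of a uniformly random input satisfies
\begin{equation}\label{eq:fixed}
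\mathbb E|F|\le\frac{2T(S+1)}{\ln\kappa}=\frac N{2k}.
\end{equation}

\paragraph{The frontier.} The \emph{frontier} of a cell is the first unfixed node among $a_0,\dots,a_{k-1}$, or $a_k$ if there is none. It is the same for all inputs in the cell. Suppose that it lies below layer $k$, and follow the path from it until a fixed node or layer $k$ is reached. Each possible trajectory prescribes at most $k$ distinct unfixed pointers. By density, its probability in the cell is at most $1.11$ times its probability under the \emph{uniform walk}, which moves to a uniformly random node of the next layer. The uniform walk meets a fixed node with probability at most $|F|/N$.

A message can move the frontier only if the speaker owns it. In that case, stop the trajectory at the first later node that is fixed, or is owned by the other player, or lies in layer $k$. If this node is not fixed, the new frontier cannot be beyond it. By the balance condition, the uniform walk stops after at most $3$ steps on average. Using \eqref{eq:fixed}, the expected advance of the frontier per message is therefore at most
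\[
1.11\,\big(3+k\,\mathbb E|F|/N\big)<4 .
\]
By Markov's inequality, after $2T$ messages the frontier is in layer $k$ with probability at most $8T/k=0.04$.

\paragraph{The answer.} The answer is constant on each final cell. If the frontier is below layer $k$, a correct answer requires that the trajectory either meets a fixed node, or reaches layer $k$ at a node of the announced parity. Since $N$ is even, this has probability at most $1.11\,(|F|/N+1/2)$ in the cell. By \eqref{eq:fixed}, the total probability of success is at most
\[
0.04+1.11\Big(\frac1{400}+\frac12\Big)<0.6 .
\]
This proves Lemma \ref{lem:pc}. \qed

\end{document}
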